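# Data Augmentation as Noise Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Bubeck and Gunasekar proved that permuting coordinates lets a two-layer convolutional network learn the rare features of multi-view data. Their permutations have no fixed points. What is an augmentation worth when the copies it makes partly coincide? We answer this in high dimension, up to logarithmic factors, for any set of permutations that send features to features. The answer is the *capacity* of the set, in the sense of potential theory. A Hall-type condition on capacities is necessary for learning a collection of features under any sampling or reweighting policy, even an adaptive one, and it is sufficient under a suitable curriculum. For a group, the capacity is the average orbit size, and uniform sampling attains it. On the parameters of Shen et al., balancing the features alone raises the test error from 1/4 to 1/2, while permuting the noise alone lowers it to 0.

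## 1 Introduction

An augmentation acts on the informative part of an example and also on everything else in it. Shen, Bubeck and Gunasekar (2022), henceforth SBG, showed that both actions affect gradient descent. In their model a network either learns a rare feature or memorizes the noise in the few examples that carry it. Their augmentation makes all features equally frequent. Since it moves every coordinate, it also makes the copies of a noise vector nearly orthogonal. The two effects always come together in their analysis.

To see why one might separate them, take their example of cows that mostly face right. We can mirror each photograph, or we can mirror only the cow and leave the meadow in place. Both procedures balance the two orientations. The second, however, shows the same meadow twice, while each orientation appears only once. The meadow may now be the easiest thing to learn. Between these extremes lie augmentations whose copies overlap in complicated patterns, and counting the copies says little about them.

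**Contributions.** We assign to a set $S$ of permutations of $d$ coordinates a number $\operatorname{cap}(S)\in[1,|S|]$. Let $\sigma$ be the noise level and $q$ the degree of the activation near zero. In suitable units, each example can supply $\operatorname{cap}(S)$ units of training before it is memorized, and each feature needs $\sigma^q$ units.

1. From $n$ examples, no policy learns more than $\widetilde O(n\operatorname{cap}(S)/\sigma^q)$ features in polynomial time. More precisely, the learned features satisfy a Hall-type condition (Theorem 1). The policy may inspect the data and the current weights.
2. The same condition is sufficient, up to logarithmic factors (Theorem 2). It therefore describes which collections of features can be learned using $S$.
3. Uniform augmentation by a group multiplies the sample size by the average orbit size and averages the feature frequencies over orbits (Theorem 3).
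4. Balancing the features is neither necessary nor sufficient for learning them. Changing the augmentation of SBG on a vanishing fraction of the coordinates can take the test error from $0$ to $1/2$ (Corollary 4).

The results have the following limits.

- *Model.* We use the network of SBG. We omit their background patches, which they use only for a separation from linear classifiers.
- *Regime.* Training lasts polynomially many steps, and $n\operatorname{cap}(S)$ must be below $\sqrt d$ (Assumption 1). Groups of exponential order are allowed, but groups with very few orbits are not.
- *Augmentations.* The proofs use the nonnegativity of permutation matrices, and do not cover sign changes or general rotations.
- *Curriculum.* The policy in Theorem 2 knows which feature each example carries. We do not claim that it can be computed efficiently.

**Related Work.** The closest work is SBG, whose data model comes from Allen-Zhu and Li (2023). They treat no augmentation and one augmentation without fixed points, at the first time the training set is fit. Later analyses of feature learning cover Mixup (Zou et al., 2023; Chidambaram et al., 2023), Cutout and CutMix over polynomial horizons (Oh and Yun, 2024), and feature removal and mixing (Li et al., 2025). Each studies prescribed augmentation rules. We are not aware of an earlier characterization over all policies.

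For a group, our capacity is the dimension divided by the dimension of the invariant subspace. That subspace is known to govern least squares (Elesedy and Zaidi, 2021) and the linear separability of orbits (Farrell et al., 2022). Tahmasebi, Weber and Jegelka (2026) show that the same ratio is the number of random augmentations needed by projection estimators. Here it governs nonlinear dynamics, and it extends to sets with no group structure.

Several tools are borrowed. Capacity and its variational description are classical; see Leinster and Meckes (2016) for finite similarity matrices. Lemma 2 is a form of the perceptron bound of Novikoff (1962). The decomposition of the weights follows Cao et al. (2022), and the growth estimate in Lemma 6 follows Allen-Zhu and Li and SBG. The curriculum uses the smallest-last ordering of Matula and Beck (1983).

**Notation.** We write $L=\log d$ and $\Lambda=L^{q+4}$, and take $d$ sufficiently large. "With high probability" means with probability at least $1-d^{-10}$. We write $\mathrm{poly}(d)$ for a fixed polynomial of arbitrary degree. Measures are nonnegative, and $|a|$ is the total mass of $a$.

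## 2 A model for augmentations that overlap

There are $K$ features, the basis vectors $e_1,\dots,e_K$ of $\mathbb R^d$.

**Definition 1 (Data).** An example has a uniform label $y\in\{\pm1\}$, a type $k$ drawn from a distribution $\rho$ on $[K]$, and two patches $x=(ye_k,\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I_d/d)$. The label, type and noise are independent.

The training set consists of $n$ independent examples $(x^{(i)},y^{(i)})$ with types $k_i$. Our theorems hold conditionally on any values of the types and labels.

**Data augmentation.** Let $S$ be a nonempty set of permutations of $[d]$, each mapping $[K]$ to itself. We identify $g\in S$ with the matrix $ge_j=e_{g(j)}$ and apply it to both patches. It preserves the label and the law of the noise, and turns type $k$ into type $g(k)$. The *overlap* of two permutations is
$$\chi(g,g')=\frac{|\{j:g(j)=g'(j)\}|}{d}=\frac{\operatorname{tr}(g^\top g')}{d}.$$
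This kernel is entrywise nonnegative and positive semidefinite. A measure $a$ on $S$ has *potential* and *energy*
$$\chi a(g)=\sum_{g'}\chi(g,g')a(g'),\qquad \mathcal E(a)=\sum_g a(g)\,\chi a(g)=\frac1d\Big\|\sum_g a(g)g\Big\|_F^2 .$$

**Definition 2 (Capacity and supply).** For nonempty $B\subseteq S$, let $1/\operatorname{cap}(B)$ be the least energy of a probability measure on $B$. Set $\operatorname{cap}(\emptyset)=0$. For $U\subseteq[K]$, let
$$S_i(U)=\{g\in S:g(k_i)\in U\},\qquad \operatorname{supply}(U)=\sum_{i=1}^n\operatorname{cap}(S_i(U)).$$

Both quantities are monotone under inclusion. For nonempty $B$ we have $1\le\operatorname{cap}(B)\le|B|$, with equality on the right when distinct elements have zero overlap. For a group $G$,
$$\operatorname{cap}(G)=\frac{d}{\text{number of orbits of }G\text{ on }[d]}.\tag{1}$$
Indeed, by Burnside's lemma the uniform measure $\mu$ has constant potential $\mathcal E(\mu)=(\text{number of orbits})/d$. For any probability measure $\nu$ on $G$, Cauchy–Schwarz gives $\mathcal E(\mu)^2=(\sum_g\nu(g)\chi\mu(g))^2\le\mathcal E(\nu)\mathcal E(\mu)$. So $\mu$ has the least energy.

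### 2.1 Learning algorithm

The network has $C$ channels and computes
$$F(w,x)=\sum_{c=1}^C\sum_{p=1}^2\psi(w_c\cdot x_p).$$
Here $\psi$ is the odd function with derivative $\varphi(v)=\min(|v|,1)^{q-1}$, and $q\ge3$ is a constant. The loss is $\ell(v)=\log(1+e^{-v})$. The initial weights $w_c(0)\sim\mathcal N(0,\sigma_0^2I_d)$ are independent.

**Definition 3 (Policy).** Fix a horizon $T\le\mathrm{poly}(d)$ and a list $S_0\subseteq S$ of at most $\mathrm{poly}(d)$ permutations. The list may be random, but is independent of the noise patches and of $w(0)$. A *policy* is a sequence of measures $p_0,\dots,p_{T-1}$ on $[n]\times S_0$, each of mass at most one. It trains the network by
$$w(t+1)=w(t)-\eta\sum_{i,g}p_t(i,g)\,\nabla_w\ell\big(y^{(i)}F(w(t),gx^{(i)})\big).$$
The measures may depend arbitrarily on the data and the trajectory.

This includes minibatches, oversampling, curricula, and choosing the augmentation in the list with the largest loss. There are two *uniform policies*. The full-batch policy takes $p_t(i,g)=1/(n|S|)$ and requires $|S|\le\mathrm{poly}(d)$. The online policy draws independent uniform $g_{i,t}\in S$ and puts mass $1/n$ on each $(i,g_{i,t})$. It allows $S$ of any size, since $S_0$ can be the set of draws.

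Let $\operatorname{err}_k(w)$ be the probability that $yF(w,x)\le0$ for a fresh example of type $k$. At time $t$, feature $k$ is *learned* if $\operatorname{err}_k(w(t))\le d^{-10}$. It is *missed* if $|\operatorname{err}_k(w(t))-1/2|\le1/L$.

## 3 Overview of the dynamics

This section is heuristic, and the proofs are in the appendix. Throughout the paper, put
$$s=\sigma_0\sigma,\qquad \tau=\sigma_0^{2-q},\qquad\text{so that}\qquad s^{2-q}/\sigma^2=\tau/\sigma^q .$$
The *exposure* of an augmented example is the sum over time of $\eta p_t|\ell'|$. It essentially stops growing once the example is fit.

### 3.1 What a feature costs...

The correlation $\theta=w_c\cdot e_k$ starts near $\sigma_0$. It grows at rate $\theta^{q-1}$ per unit of exposure of examples showing $e_k$. Reaching constant size therefore takes exposure about $\tau$.

### 3.2 ... what an example can pay ...

The correlations $u(g)=y\,w_c\cdot g\xi$ with the copies of one noise vector start near $s$. Exposing copy $g'$ raises $u(g)$ at rate $\sigma^2\chi(g,g')|u(g')|^{q-1}$. Overlaps are nonnegative, so no copy undoes the work of another.

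A policy can try to postpone memorization by moving to copies whose correlation is still small. This is how an adversary plays against a perceptron. The perceptron bound limits the total exposure of the copies in $B$ to about $\operatorname{cap}(B)\,\tau/\sigma^q$. Learning all the features in $U$ thus requires $\operatorname{supply}(U)\gtrsim\sigma^q|U|$.

### 3.3 ... and who pays for what

For the converse we must share the examples among the features. A concave program finds measures with potential at most one on their supports that pay for half of the features. We repeat this on the remaining features. The sum of the resulting measures can have large potential at some copies. However, the copies can be ordered so that each receives little potential from those shown before it. In that order, every copy is used before it is memorized.

## 4 Main Results

**Assumption 1.** The following hold.

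1. The noise is large and the initialization is small: $\sigma\ge\Lambda$ and $s\le1/\Lambda$.
2. The dimension is large: $\Lambda\,(n\operatorname{cap}(S)+K\sigma)\le s\sqrt d$.
3. The step size satisfies $1/\mathrm{poly}(d)\le\eta\le s/\sigma^2$.
4. The width satisfies $AL\le C\le L^2$, where the constant $A$ is large enough in terms of the polynomials in Definition 3.

SBG assume $nK=o(s^{q-1}\sqrt d)$ and $\sigma^q=o(n)$, and their augmentation has capacity $K$. Up to logarithms, Condition 2 is therefore weaker than their assumptions. Define the memorization time
$$T_{\rm mem}=\frac{n\operatorname{cap}(S)\,\tau}{\eta\,\sigma^q}.$$

**Theorem 1 (Training with any policy).** *Under Assumption 1, with high probability the following holds for all policies with the given list and horizon. Let $V$ be the set of features that are not missed at some time $t\le T$. Then*
$$\operatorname{supply}(U)\ \ge\ L^{-q-3}\,\sigma^q\,|U|\qquad\text{for all }U\subseteq V.$$
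*In particular, $|V|\le L^{q+3}n\operatorname{cap}(S)/\sigma^q$. Moreover, the training examples are fit, in the sense that*
$$\sum_{t<T}p_t\big(\{(i,g):y^{(i)}F(w(t),gx^{(i)})\le1\}\big)\le4L^3\,T_{\rm mem}.$$

**Theorem 2 (Training with a curriculum).** *Under Assumption 1, suppose that $V\subseteq[K]$ satisfies*
$$\operatorname{supply}(U)\ \ge\ L^{q+4}\,\sigma^q\,|U|\qquad\text{for all }U\subseteq V.$$
*Then there is a policy under which, with high probability, every feature in $V$ is learned at the final time. It uses one augmented example per step and depends on the training set only through the types.*

For a group $G$, let $O_k$ be the orbit of $k$. The frequency of $k$ after augmentation and its effective count are
$$\bar\rho_k=\frac{|\{i:k_i\in O_k\}|}{n\,|O_k|},\qquad N_k=n\operatorname{cap}(G)\,\bar\rho_k .$$

**Theorem 3 (Training with a group).** *Let $S=G$ be a group satisfying Assumption 1, and use either uniform policy.*

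*(a) With high probability, every feature with $N_k\ge\Lambda\sigma^q$ is learned at all times $t$ with $2L\tau/(\eta\bar\rho_k)\le t\le T$.*

*(b) Each feature $k$ is missed at all times $t\le T$ with probability at least $1-L^{q+3}N_k/\sigma^q-d^{-10}$.*

*Remark 1.* For a group, $\operatorname{supply}(O_k)=N_k|O_k|$. If $N_k\le\sigma^q/\Lambda$, Theorem 1 shows that no policy learns more than a $1/L$ fraction of $O_k$. Uniform sampling is thus optimal for learning a whole orbit, up to logarithms.

*Remark 2.* If distinct elements of $S$ have zero overlap, then $\operatorname{supply}(U)$ counts the augmented examples with type in $U$. The condition then says that each feature must appear about $\sigma^q$ times, which is the cutoff found by SBG. Taking $S=\{I\}$ shows that oversampling and reweighting cannot lower this cutoff by more than logarithmic factors.

## 5 Examples

We use the parameters given as an example by SBG, ignoring rounding:
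$$q=3,\quad\sigma_0=d^{-0.15},\quad\sigma=d^{0.1},\quad n=d^{0.33},\quad K=d^{0.06},\quad\rho_1=\tfrac12,\quad\rho_2=\dots=\rho_K .$$
Take $\eta$ and $C$ as in Assumption 1. Split $[d]$ into blocks of size $K$, the first being the feature block $[K]$. *Rotating* a family of blocks means using the cyclic group of order $K$ that shifts them all simultaneously. Let $R$ be a union of non-feature blocks with $|R|=d^{0.98}$.

**Corollary 4.** *Under the online policy with $T_{\rm mem}\le T\le\mathrm{poly}(d)$, the test error at time $T$ converges in probability to the value shown.*

| | Augmentation | Order of capacity | Order of $N_1$ | Order of $N_k$, $k\ge2$ | Test error |
|---|---|---|---|---|---|
| 1 | None | $1$ | $d^{0.33}$ | $d^{0.27}$ | $1/4$ |
| 2 | Rotate all blocks | $d^{0.06}$ | $d^{0.33}$ | $d^{0.33}$ | $0$ |
| 3 | Rotate only the feature block | $1$ | $d^{0.27}$ | $d^{0.27}$ | $1/2$ |
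| 4 | Rotate all but the feature block | $d^{0.06}$ | $d^{0.39}$ | $d^{0.33}$ | $0$ |
| 5 | Rotate all blocks outside $R$ | $d^{0.02}$ | $d^{0.29}$ | $d^{0.29}$ | $1/2$ |
| 6 | All permutations preserving $[K]$ and fixing $R$ pointwise | $d^{0.02}$ | $d^{0.29}$ | $d^{0.29}$ | $1/2$ |

*Proof.* The capacities follow from (1). Assumption 1 holds because $n\operatorname{cap}(G)+K\sigma=O(d^{0.39})$ and $s\sqrt d=d^{0.45}$. By Chernoff's bound, with high probability each type $k$ occurs $(1+o(1))n\rho_k$ times, which gives the counts $N_k$. Now apply Theorem 3 with $\sigma^q=d^{0.3}$. The features above this threshold are learned before $T_{\rm mem}$. Among the features below it, those not missed have expected total $\rho$-mass $o(1)$. ∎

Rows 1 and 2 are the cases studied by SBG. Row 3 balances the features exactly as row 2 does, yet it loses even the dominant feature. Row 4 moves no feature and learns them all. So the theorem of SBG fails without a hypothesis on fixed points, and on these parameters the action on the noise is enough for the whole gain.

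Row 3 also shows why the Hall condition involves all subsets. Each single feature has supply $n\gg\sigma^q$, so some policy learns it. But no policy learns more than $\widetilde O(d^{0.03})$ of the $d^{0.06}$ features. Row 6 has exponentially many permutations, and there no policy learns more than $\widetilde O(d^{0.05})$ features.

## References

- Z. Allen-Zhu and Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. ICLR, 2023.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.
- M. Chidambaram, X. Wang, C. Wu and R. Ge. Provably learning diverse features in multi-view data with midpoint mixup. ICML, 2023.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. ICML, 2021.
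- M. Farrell, B. Bordelon, S. Trivedi and C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations. ICLR, 2022.
- T. Leinster and M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- J. Li, J. Pan, K.-C. Toh and P. Zhou. Towards understanding why data augmentation improves generalization. arXiv:2502.08940, 2025.
- D. Matula and L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM*, 1983.
- A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- J. Oh and C. Yun. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- R. Shen, S. Bubeck and S. Gunasekar. Data augmentation as feature manipulation. arXiv:2203.01572, 2022.
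- B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
- D. Zou, Y. Cao, Y. Li and Q. Gu. The benefits of Mixup for feature learning. ICML, 2023.

# Appendix

## A Concentration bounds

We use the following standard facts. Here $c_0>0$ is an absolute constant.

- *Gaussian tails.* A standard Gaussian exceeds $r$ in absolute value with probability at most $2e^{-r^2/2}$.
- *Hanson–Wright* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $v$ and a square matrix $\Gamma$,
$$\Pr(|v^\top\Gamma v-\operatorname{tr}\Gamma|>r)\le2\exp\big(-c_0\min(r^2/\|\Gamma\|_F^2,\ r/\|\Gamma\|)\big).$$
- *Singular values* (Davidson and Szarek, 2001). With probability at least $1-2e^{-r^2/2}$, all singular values of a $d\times C$ standard Gaussian matrix, $C\le d$, lie within $\sqrt C+r$ of $\sqrt d$.
- *Chernoff.* Let $Y$ be a sum of independent $[0,1]$-valued variables. Then $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$, and $\Pr(Y\ge2r)\le e^{-r/3}$ for $r\ge\mathbb EY$.

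## B Additional notation and initialization

Assumption 1 implies
$$n,K,\sigma\le\sqrt d,\qquad d^{-1/2}\le\sigma_0\le s\le L^{-7},\qquad\eta\le\eta\sigma^2\le s.$$
Put $\varepsilon=Te^{2-L^2}$, which is smaller than any fixed power of $1/d$.

For $z=(i,g)\in[n]\times S_0$, write $k(z)=g(k_i)$ and $\xi_z=y^{(i)}g\xi^{(i)}$. For $z'=(i',g')$, write $\kappa(z,z')=\mathbf 1_{i=i'}\,\chi(g,g')$. Let $\theta_{c,k}=w_c\cdot e_k$ and $u_{c,z}=w_c\cdot\xi_z$. Since $\psi$ is odd, the margin of $z$ and the size of its loss derivative are
$$M_z=\sum_c\big(\psi(\theta_{c,k(z)})+\psi(u_{c,z})\big),\qquad\lambda_z=\frac1{1+e^{M_z}}.$$
The update rule gives
$$w_c(t)=w_c(0)+\sum_k\gamma_{c,k}(t)\,e_k+\sigma^{-2}\sum_za_{c,z}(t)\,\xi_z,\tag{2}$$
with the nonnegative, nondecreasing coefficients
$$\gamma_{c,k}(t)=\eta\sum_{t'<t}\ \sum_{z:k(z)=k}p_{t'}(z)\lambda_z(t')\varphi(\theta_{c,k}(t')),\qquad a_{c,z}(t)=\eta\sigma^2\sum_{t'<t}p_{t'}(z)\lambda_z(t')\varphi(u_{c,z}(t')).$$
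Finally, define the potential and the exposure by
$$b_{c,z}(t)=\sum_{z'}\kappa(z,z')a_{c,z'}(t),\qquad X(z)=\eta\sum_{t<T}p_t(z)\lambda_z(t).$$

**Lemma 1 (Initialization).** *With probability at least $1-d^{-11}$, the following event $\mathcal G$ occurs. For all $c,k,z,z'$:*

1. *$|\xi_z\cdot e_k|\le L\sigma/\sqrt d$ and $|\xi_z\cdot\xi_{z'}-\sigma^2\kappa(z,z')|\le L\sigma^2/\sqrt d$.*
2. *$|\theta_{c,k}(0)|\le L\sigma_0$ and $|u_{c,z}(0)|\le Ls$.*
3. *$\max_c\theta_{c,k}(0)\ge\sigma_0/2$ and $\max_cu_{c,z}(0)\ge s/2$.*
4. *The singular values of the $d\times C$ matrix $w(0)$ lie in $[\tfrac12\sigma_0\sqrt d,\tfrac32\sigma_0\sqrt d]$.*

*Proof.* Condition on $S_0$. There are polynomially many events to control.

The first bound in item 1 is a Gaussian tail bound. For the second, stack the vectors $(\sqrt d/\sigma)y^{(i)}\xi^{(i)}$ into a standard Gaussian vector $v$. Then $(d/\sigma^2)\,\xi_z\cdot\xi_{z'}=v^\top\Gamma v$, where the only nonzero block of $\Gamma$ is $g^\top g'$, in position $(i,i')$. We have $\|\Gamma\|=1$, $\|\Gamma\|_F^2=d$ and $\operatorname{tr}\Gamma=d\kappa(z,z')$. Hanson–Wright with $r=L\sqrt d$ gives failure probability at most $2e^{-c_0L^2}$.

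Now condition on noise satisfying item 1. For each $z$, the variables $u_{c,z}(0)$ are independent centered Gaussians with standard deviation in $[0.9s,1.1s]$. Item 2 follows from Gaussian tails. Each channel reaches a given threshold in item 3 with probability at least $1/4$. So each inequality there fails with probability at most $(3/4)^{AL}$, which suffices for large $A$. Item 4 is the singular value bound with $r=\sqrt d/4$. ∎

## C Proof of the Main Results

### C.1 Lemmas on the dynamics

We state six lemmas here and prove them in Appendix D. Lemmas 3–6 are deterministic: they hold on $\mathcal G$, under Assumption 1, for every policy.

**Lemma 2 (Perceptron bound).** *Let $r>0$, let $\delta_0,\delta_1,\dots$ be finitely many measures on $S$ of mass at most $r$, and put $\nu_t=\sum_{t'<t}\delta_{t'}$. For every $B\subseteq S$,*
$$\sum_t\delta_t\big(\{g\in B:\chi\nu_t(g)\le r\}\big)\le3r\operatorname{cap}(B).$$

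**Lemma 3 (Tracking the weights).** *For all $t\le T$ and all $c,k,z$:*

1. *$|\theta_{c,k}(t)-\theta_{c,k}(0)-\gamma_{c,k}(t)|\le\sigma_0/4$ and $|u_{c,z}(t)-u_{c,z}(0)-b_{c,z}(t)|\le s/4$.*
2. *If $\gamma_{c,k(z)}(t)>L^2$ or $b_{c,z}(t)>L^2$, then $\lambda_z(t)\le e^{2-L^2}$.*
3. *The singular values of $w(t)$ lie in $[\tfrac14\sigma_0\sqrt d,2\sigma_0\sqrt d]$.*

**Lemma 4 (Test error).** *At time $t\le T$, feature $k$ is missed if $\max_c\gamma_{c,k}(t)\le\sigma_0$, and learned if $\max_c\gamma_{c,k}(t)\ge1/C$.*

**Lemma 5 (Exposure).** *For all $i\in[n]$ and $B\subseteq S$,*
$$\sum_{g\in B\cap S_0}X(i,g)\le L^3\operatorname{cap}(B)\,\tau/\sigma^q.$$

Define the *load* of $z$ at time $t$ as $\eta\sum_{t'<t}\sum_{z'}\kappa(z,z')p_{t'}(z')$, and put $H=\tau/(L\sigma)^q$.

**Lemma 6 (Learning under light load).** *Let $t_1\le T$. Suppose that $z$ has load at most $H$ at time $t$ whenever $t<t_1$ and $p_t(z)>0$. If*
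$$Y_k:=\eta\sum_{t<t_1}\ \sum_{z:k(z)=k}p_t(z)\ge L\tau,$$
*then feature $k$ is learned at all times in $[t_1,T]$.*

**Lemma 7 (Allocation).** *Let $Q>0$ and $K\le\sqrt d$. Suppose that $\operatorname{supply}(U)\ge2Q|U|$ for all $U\subseteq V$. Then there are measures $\alpha_1,\dots,\alpha_n$ on $S$, each with at most $Ld^2$ atoms and with $\sum_i|\alpha_i|\le2QK$, such that:*

1. *$\sum_i\alpha_i(S_i(\{k\}))\ge Q$ for every $k\in V$.*
2. *The atoms of each $\alpha_i$ have an ordering $g_1,g_2,\dots$ with $\sum_{l'\le l}\chi(g_l,g_{l'})\alpha_i(g_{l'})\le L$ for all $l$.*

### C.2 Proof of the theorems from the lemmas

**Proof of Theorem 1.** Work on $\mathcal G$, and let $k\in V$. By Lemma 4, some $\gamma_{c,k}$ exceeds $\sigma_0$ by time $T$. Before it first does so, Lemmas 1 and 3 give $|\theta_{c,k}|\le2L\sigma_0$. Hence
$$\sigma_0\le(2L\sigma_0)^{q-1}\sum_{z:k(z)=k}X(z),\qquad\text{so}\qquad\sum_{z:k(z)=k}X(z)\ge\tau/L^q .$$
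Sum over $k\in U$ and apply Lemma 5 to each $S_i(U)$:
$$|U|\,\tau/L^q\le\sum_i\ \sum_{g\in S_i(U)\cap S_0}X(i,g)\le L^3\operatorname{supply}(U)\,\tau/\sigma^q .$$
This is the first claim. The bound on $|V|$ follows from $\operatorname{supply}(V)\le n\operatorname{cap}(S)$.

For the last claim, $M_z\le1$ implies $\lambda_z\ge1/4$. The sum in the theorem is therefore at most $(4/\eta)\sum_zX(z)\le4L^3T_{\rm mem}$. ∎

**Proof of Theorem 2.** Apply Lemma 7 with $Q=\Lambda\sigma^q/2$. The policy goes through $i=1,\dots,n$, and for each $i$ through the atoms of $\alpha_i$ in the given order. It presents $(i,g)$ alone, with weight one, until $\eta\sum_tp_t(i,g)=H\alpha_i(g)/L$. The last of these weights is reduced to obtain equality.

The list has at most $nLd^2$ elements and depends on the data only through the types. The number of steps is at most
$$nLd^2+\frac{2QKH}{L\eta}=nLd^2+\frac{L^3\tau K}{\eta}\le\mathrm{poly}(d).$$
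By item 2 of Lemma 7, each pair has load at most $H$ while it is presented. By item 1, every $k\in V$ has $Y_k\ge HQ/L=L^3\tau/2$ at time $t_1=T$. Lemmas 1 and 6 finish the proof. ∎

**Proof of Theorem 3.** Write $m=\operatorname{cap}(G)$. We use two facts about a uniform element $g'\in G$. First, $\mathbb E\chi(g,g')=1/m$ for every $g\in G$. Second, $g'(k_i)$ is uniform on the orbit of $k_i$.

(a) Since $\eta\le s/\sigma^2$, we have $H/\eta\ge s^{1-q}/L^q\ge L^2$. Suppose $N_k\ge\Lambda\sigma^q$, and let $t_1=\lceil2L\tau/(\eta\bar\rho_k)\rceil$. We may assume $t_1\le T$. Since $\bar\rho_k=N_k/(nm)$,
$$t_1\le1+\frac{2nmH}{L^3\eta}\le\frac{nmH}{2\eta}.$$

Under the full-batch policy, every load at time $t<t_1$ equals $\eta t/(nm)\le H$. Also $Y_k=\eta t_1\bar\rho_k\ge L\tau$.

Under the online policy, the load of $(i,g_{i,t})$ is $(\eta/n)\sum_{t'<t}\chi(g_{i,t},g_{i,t'})$. Given $g_{i,t}$, the summands are independent and lie in $[0,1]$. For $t<t_1$ their total mean is at most $nH/(2\eta)$. So the load exceeds $H$ with probability at most $e^{-L^2/6}$. Moreover, $nY_k/\eta$ is a sum of independent indicators with mean $nt_1\bar\rho_k\ge2nL\tau/\eta\ge L^2$. So $Y_k\ge L\tau$ except with probability $e^{-L^2/8}$.

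A union bound over $i,t,k$, together with Lemmas 1 and 6, proves (a).

(b) Let $V$ be as in Theorem 1, and fix $\pi\in G$. Replace $w(0)$ by $\pi w(0)$, and replace every permutation $g$ used by the policy by $\pi g$. For both uniform policies this preserves the joint law of the data, initialization and policy. Since $F(\pi w,\pi x)=F(w,x)$, the trajectory becomes $\pi w(t)$. Since $\operatorname{err}_{\pi(k)}(\pi w)=\operatorname{err}_k(w)$, the set $V$ becomes $\pi(V)$. Hence $\Pr(k\in V)$ is constant on orbits.

By Theorem 1, with high probability
$$|V\cap O_k|\le L^{q+3}\operatorname{supply}(O_k)/\sigma^q=L^{q+3}N_k|O_k|/\sigma^q .$$
Therefore $\Pr(k\in V)=\mathbb E|V\cap O_k|/|O_k|\le L^{q+3}N_k/\sigma^q+d^{-10}$. ∎

## D Deferred Proofs of the Lemmas

**Proof of Lemma 2.** Assume $B\ne\emptyset$. Let $\tilde\delta_t$ be the restriction of $\delta_t$ to $\{g\in B:\chi\nu_t(g)\le r\}$. Put $\tilde\nu_t=\sum_{t'<t}\tilde\delta_{t'}$ and $\tilde\nu=\sum_t\tilde\delta_t$.

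Since $\chi\ge0$, we have $\chi\tilde\nu_t\le\chi\nu_t\le r$ on the support of $\tilde\delta_t$. Since $\chi\le1$, we have $\mathcal E(\tilde\delta_t)\le r|\tilde\delta_t|$. Thus
$$\frac{|\tilde\nu|^2}{\operatorname{cap}(B)}\le\mathcal E(\tilde\nu)=\sum_t\Big(2\sum_g\tilde\delta_t(g)\,\chi\tilde\nu_t(g)+\mathcal E(\tilde\delta_t)\Big)\le3r|\tilde\nu|.$$
This gives $|\tilde\nu|\le3r\operatorname{cap}(B)$. ∎

Below we apply Lemma 2, for fixed $c$ and $i$, to the increments $\delta_t(g)=a_{c,(i,g)}(t+1)-a_{c,(i,g)}(t)$. They have mass at most $\eta\sigma^2\le s$, and $\chi\nu_t(g)=b_{c,(i,g)}(t)$. So for every $r\ge s$, writing $z=(i,g)$,
$$\eta\sigma^2\sum_{t<T}\ \sum_{g\in B\cap S_0}p_t(z)\lambda_z(t)\varphi(u_{c,z}(t))\,\mathbf 1\{b_{c,z}(t)\le r\}\le3r\operatorname{cap}(B).\tag{3}$$

**Proof of Lemma 3.** Let $D_c(t)=\sum_k\gamma_{c,k}(t)+\sigma^{-1}\sum_za_{c,z}(t)$. We first show that the bound
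$$\max_cD_c(t)\le\frac{\sigma_0\sqrt d}{8L}\tag{4}$$
implies all three claims at time $t$.

By (2) and item 1 of Lemma 1, the two differences in claim 1 are at most $LD_c/\sqrt d$ and $L\sigma D_c/\sqrt d$. This proves claim 1.

It follows that $\theta_{c,k}\ge\gamma_{c,k}-2Ls$ and $u_{c,z}\ge b_{c,z}-2Ls$. Each of the $2C$ terms of $M_z$ is then at least $-(2Ls)^q$. Using $\psi(v)\ge v-1$ on one term,
$$M_z\ge\max(\gamma_{c,k(z)},b_{c,z})-2Ls-1-2C(2Ls)^q\ge\max(\gamma_{c,k(z)},b_{c,z})-2.$$
Since $\lambda_z\le e^{-M_z}$, claim 2 follows.

By (2), $\|w_c(t)-w_c(0)\|\le2D_c(t)$. As $C\le L^2$, this gives $\|w(t)-w(0)\|_F\le\sigma_0\sqrt d/4$, which proves claim 3.

We now prove (4) by induction on $t$. It is trivial at $t=0$. Suppose it holds at all times before $t$, so that claim 2 does too.

Each step increases $\gamma_{c,k}$ by at most one. The steps taken after it exceeds $L^2$ add at most $\varepsilon$ in total. Hence $\gamma_{c,k}(t)\le2L^2$.

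For fixed $c$ and $i$, the increments of the $a_{c,(i,g)}$ made while $b_{c,(i,g)}\le L^2$ total at most $3L^2\operatorname{cap}(S)$, by (3). The other increments total at most $\varepsilon$. By Condition 2 of Assumption 1,
$$D_c(t)\le4L^2\Big(K+\frac{n\operatorname{cap}(S)}\sigma\Big)\le\frac{4L^2\sigma_0\sqrt d}\Lambda\le\frac{\sigma_0\sqrt d}{8L}.$$
This closes the induction. ∎

**Proof of Lemma 4.** The margin of a fresh example of type $k$ has the law of $\sum_c\psi(\theta_{c,k})+Z$. Here $Z=\sum_c\psi(w_c\cdot\xi)$ for a fresh noise vector $\xi$, and $Z$ is symmetric.

Suppose $\max_c\gamma_{c,k}\le\sigma_0$. Then $|\theta_{c,k}|\le2L\sigma_0$ for all $c$. So $|\sum_c\psi(\theta_{c,k})|\le\psi(v_0)$, where $v_0=2C^{1/q}L\sigma_0\le1$. By symmetry,
$$|\operatorname{err}_k-1/2|\le\Pr\big(|Z|\le\psi(v_0)\big).$$
Condition on $(w_c\cdot\xi)_{c\ge2}$. By item 3 of Lemma 3, $w_1$ is at distance at least $\sigma_0\sqrt d/4$ from the span of the other channels. So $w_1\cdot\xi$ is conditionally Gaussian with standard deviation at least $s/4$.

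The function $\varphi$ is even and nondecreasing in $|v|$. Hence $\psi$ increases by at least $2\psi(l/2)$ over any interval of length $l$. The event $|Z|\le\psi(v_0)$ therefore confines $w_1\cdot\xi$ to an interval of length at most $2v_0$. Its probability is at most $4v_0/s\le8L^2/\sigma\le1/L$.

Now suppose $\max_c\gamma_{c,k}\ge1/C$. Then one $\theta_{c,k}$ is at least $1/(2C)$, and all are at least $-2Ls$. Each $w_c\cdot\xi$ has standard deviation at most $2s$. So $|w_c\cdot\xi|\le2Ls$ for all $c$, except with probability $2Ce^{-L^2/2}\le d^{-10}$. The margin is then at least
$$\frac{(2C)^{-q}-2C(2Ls)^q}q,$$
which is positive because $C\le L^2$ and $s\le L^{-7}$. ∎

**Proof of Lemma 5.** Assume $B\ne\emptyset$. For each $z=(i,g)$, choose a channel $c(z)$ with $u_{c(z),z}(0)\ge s/2$. By Lemma 3,
$$u_{c(z),z}(t)\ge s/4+b_{c(z),z}(t).$$
Let $r_j=2^js$ for $0\le j\le J$, where $J$ is the least index with $r_J\ge L^2$. Say that $(t,z)$ has *level* $j$ if $j$ is the least index with $b_{c(z),z}(t)\le r_j$. By item 2 of Lemma 3, pairs with no level contribute at most $\varepsilon$ to the exposure.

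At level $j$ we have $u_{c(z),z}(t)\ge r_j/4$. By (3), the pairs with level $j$ and a given channel $c(z)=c$ contribute at most
$$\frac{3r_j\operatorname{cap}(B)}{\sigma^2\varphi(r_j/4)}.$$
Since $q\ge3$ and $s\le L^{-7}$,
$$\sum_j\frac{r_j}{\varphi(r_j/4)}\le\sum_j\big(4^{q-1}r_j^{2-q}+r_j\big)\le2\cdot4^{q-1}s^{2-q}+4L^2\le4^qs^{2-q}.$$
Summing over channels bounds the exposure by $3\cdot4^qC\operatorname{cap}(B)\,\tau/\sigma^q+\varepsilon$. The lemma follows because $C\le L^2$ and $\operatorname{cap}(B)\,\tau/\sigma^q\ge1/d$. ∎

**Proof of Lemma 6.** We claim that $|u_{c,z}(t)|\le2Ls$ for all $c$ whenever $t<t_1$ and $p_t(z)>0$. Suppose this holds at all earlier times. Only pairs with $p_{t'}(z')>0$ contribute to $b_{c,z}(t)$, so
$$0\le b_{c,z}(t)\le\sigma^2(2Ls)^{q-1}H=2^{q-1}s/L\le s .$$
Lemmas 1 and 3 give $|u_{c,z}(t)|\le Ls+s+s/4\le2Ls$, which proves the claim.

Suppose for contradiction that $\max_c\gamma_{c,k}(t_1)<1/C$. Then $\theta_{c,k}(t)\le2/C$ for all $c$ and $t\le t_1$. Every $z$ with $k(z)=k$ presented before $t_1$ has
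$$M_z\le C(2/C)^q+C(2Ls)^q\le\log2$$
at that time, and hence $\lambda_z\ge1/3$.

Choose $c$ with $\theta_{c,k}(0)\ge\sigma_0/2$. Put $v_t=\sigma_0/4+\gamma_{c,k}(t)$, so that $v_t\le\min(\theta_{c,k}(t),1)$. Put $\omega_t=\eta\sum_{z:k(z)=k}p_t(z)$. For $t<t_1$,
$$v_{t+1}\ge v_t(1+\beta_t),\qquad\text{where }\beta_t=\omega_tv_t^{q-2}/3\le1 .$$
Therefore $v_{t+1}^{2-q}\le v_t^{2-q}(1-\beta_t/2)=v_t^{2-q}-\omega_t/6$. Summing over $t<t_1$ gives $Y_k\le6\cdot4^{q-2}\tau<L\tau$, a contradiction.

So $\max_c\gamma_{c,k}(t_1)\ge1/C$. The coefficients are nondecreasing, and Lemma 4 applies at all later times. ∎

**Proof of Lemma 7.** *One round.* Fix a nonempty $U\subseteq V$. Over measures $\nu_i$ on $S_i(U)$, maximize
$$\sum_i\Big(|\nu_i|-\tfrac12\mathcal E(\nu_i)\Big)\qquad\text{subject to}\qquad f_k:=\sum_i\nu_i(S_i(\{k\}))\le Q\quad(k\in U).$$
The feasible set is compact, so a maximizer exists. The objective and constraints depend on $\nu_i$ only through the matrix $\sum_g\nu_i(g)g$. Indeed, $|\nu_i|$ is a column sum of this matrix, and $\nu_i(S_i(\{k\}))$ is its $(k,k_i)$ entry. By Carathéodory's theorem for cones, we may take a maximizer in which each $\nu_i$ has at most $d^2$ atoms.

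The partial derivative in $\nu_i(g)$ is $1-\chi\nu_i(g)$. Decreasing an atom is always feasible, so
$$\chi\nu_i\le1\quad\text{on the support of }\nu_i.\tag{5}$$
In particular $\mathcal E(\nu_i)\le|\nu_i|$.

Let $U'=\{k\in U:f_k<Q\}$. Adding a little mass on $S_i(U')$ is feasible, so $\chi\nu_i\ge1$ there. If $S_i(U')$ is nonempty, let $\mu$ be a probability measure of least energy on it. Cauchy–Schwarz gives
$$1\le\Big(\sum_g\mu(g)\,\chi\nu_i(g)\Big)^2\le\mathcal E(\mu)\mathcal E(\nu_i)\le\frac{|\nu_i|}{\operatorname{cap}(S_i(U'))}.$$
Consequently
$$2Q|U'|\le\operatorname{supply}(U')\le\sum_i|\nu_i|=\sum_{k\in U}f_k\le Q|U|.$$
So at least half of the features in $U$ receive mass $Q$.

*All rounds.* Start from $U=V$, and repeat with $U'$ in place of $U$ until no feature remains. There are at most $1+\log_2K\le L$ rounds. Let $\nu_i^{(j)}$ be the measure from round $j$, and set $\alpha_i=\sum_j\nu_i^{(j)}$. Item 1 and the bounds on the atoms and total mass follow.

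*Ordering.* Let $B$ be a nonempty set of atoms of $\alpha_i$. By (5) and $\chi\ge0$, we have $\mathcal E(\nu_i^{(j)}|_B)\le\nu_i^{(j)}(B)$. Since $\mathcal E$ is the square of a seminorm,
$$\sum_{g\in B}\alpha_i(g)\,\chi(\alpha_i|_B)(g)=\mathcal E(\alpha_i|_B)\le L\sum_j\mathcal E(\nu_i^{(j)}|_B)\le L\,\alpha_i(B).$$
So some $g\in B$ has $\chi(\alpha_i|_B)(g)\le L$. Start with $B$ equal to the set of all atoms, place such a $g$ last, remove it from $B$, and repeat. The resulting order satisfies item 2. ∎
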